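# Tight Limits on Sketch Reuse in Communication-Efficient Adam-Type Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketched optimizers such as SketchedAMSGrad rank the $d$ coordinates of an update by their Count Sketch estimates, fetch the best $K$ exactly, and apply the largest $k$. They are claimed to converge with $O(k\log d)$ counters. We show that convergence depends on redrawing the hash functions, and we determine how many draws are needed. Our example is a separable convex function with exact gradients and identical workers. Let $K\le d^{1-\Omega(1)}$, and let the sketch have between $3$ and $d^{o(1)}$ rows. A reused sketch with $o(d\log d)$ counters leaves a $1-o(1)$ fraction of the squared gradient norm in place forever, for all step sizes. The bound is tight, so a reused sketch must be larger than the gradient itself. With logarithmically many rows, even a pool of $(d/K)^{1-o(1)}$ independent sketches fails, however it is scheduled. This exponent is also tight: we prove that a fresh sketch with $O(\log^3 d)$ counters makes the same selection rule contractive in expectation.

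## I. Introduction

In data-parallel training, $n$ workers minimize

$$f(x)=\frac1n\sum_{i=1}^n\mathbb E_{\xi_i\sim D_i}F_i(x;\xi_i),\qquad x\in\mathbb R^d,$$

and exchanging $d$-dimensional vectors can cost more than computing them. Count Sketch [3] is attractive here because it is linear. The server adds the workers' sketches and estimates the aggregated update. It then requests the exact values of the $K=Pk$ coordinates with the largest estimates and applies the largest $k$. We call this the *top-$K$ rule*.

The rule was introduced in the experiments on Sketched-SGD [2]. Xian, Huang and Huang [1] combine it with AMSGrad [4] and error feedback. They state the rate $O\big(\frac1{\sqrt{nT}}+\frac1{(k/d)^2T}\big)$ with $O(k\log d)$ communication per iteration. Their algorithms take one sketching operator as input, and their analysis does not say whether it is redrawn.

*If the sketch is kept, the vectors being compressed depend on its hash functions. One might expect this to be harmless, because the objective is fixed in advance, every applied value is exact, and error feedback keeps enlarging each neglected coordinate.*

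We show that it can stop the optimization completely. Some coordinates with zero gradient have large estimates because of collisions. When error feedback enlarges the neglected coordinates, it enlarges these false positives by the same factor, so they stay ahead. A few useful coordinates do get updated. This changes some counters and can promote further coordinates. The main work is to show that this cascade dies out.

Our contributions are the following.

1. We prove that a reused sketch needs $\Omega(d\log(d/K))$ counters. This is tight for $K\le d^{1-\Omega(1)}$. In particular, both convergence theorems of [1] fail if the sketch is drawn once.
2. We extend the lower bound to pools of $(d/K)^{\frac{r-2}{r+2}-o(1)}$ independent sketches with $r$ rows. The algorithm may choose among them with full knowledge of the problem.
3. We prove that the top-$K$ rule with a fresh sketch contracts by $1-\frac{k}{12d}$ in expectation. Hence, if the hashes are redrawn every $\tau$ iterations, halving the squared gradient norm on our example takes $\tau(d/k)^{1\pm o(1)}$ iterations.

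**Table I. Results on ranking by median estimates, for $r=\Theta(\log d)$ and $K\le d^{1-\Omega(1)}$**

| Inputs | Sketches | Counters per sketch | Conclusion | Reference |
|---|---|---|---|---|
| Crafted by an attacker | One | Small relative to $d$ | A wrong answer after $O(r)$ queries | [10] |
| Fixed convex objective | Up to $(d/K)^{1-o(1)}$ | $o(d\log d)$ | Stalls forever | Theorem 1 |
| Arbitrary | One | $O(d\log d)$ | Exact top-$k$ | Theorem 2(a) |
| Arbitrary | Fresh | $O(\log^3d)$ | Expected contraction | Theorem 2(b) |

## II. Related Works

### A. Sketched-SGD and SketchedAMSGrad

Analyses of error feedback [5], [6] require the compressed vector $\Delta$ to satisfy $\mathbb E\|z-\Delta\|^2\le(1-\Omega(k/d))\|z\|^2$. Lemma 1 of [2] proves this for HEAVYMIX, which supplements the heavy hitters with uniformly random coordinates. The top-$K$ rule has no such coordinates. Lemmas 1 and 2 of [1] nevertheless transfer the guarantee to it, as a high-probability statement. Our Lemma 2 shows that this transfer can fail even for a single use of the sketch, and Theorem 2(b) gives a replacement. We know of no earlier proof that the top-$K$ rule contracts on arbitrary vectors.

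The lower bounds of [7] use a worst-case compressor and give finite iteration complexities. They do not describe Count Sketch or its reuse.

### B. Adaptive Attacks on Sketches

Hardt and Woodruff [9] showed that adaptive queries defeat linear sketches for norm estimation. A near-quadratic limit on their reuse is given in [12]. The closest work to ours is that of Cohen et al. [10], who make the median estimator miss a heavy hitter after $O(r)$ queries. An attack with $O(r^2)$ queries works against every correct estimator for Count Sketch [11].

Both [10] and [11] suggest that ordinary feedback loops might cause similar failures. Their proofs, however, use an attacker who combines noise vectors into a final bad query, and the vectors in [11] have more nonzero entries than the sketch has counters. In our example the optimizer generates its own inputs, the failure is permanent, and the sketch may have far more than $d$ counters.

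Two ideas in our proof have precedents. Repeatedly deleting reported coordinates is used in lower bounds for samplers [13]. Exposing a cascade one vertex at a time is standard in bootstrap percolation [14].

### C. Sketching

A Count Sketch $\mathcal S$ has $r$ rows of $c$ buckets. In row $\ell$, coordinate $j$ receives a uniform bucket $h_\ell(j)$ and a uniform sign $s_\ell(j)$. Each coordinate also receives a uniform priority in $[0,1]$, used only to break ties. All these variables are independent. The counters are

$$\mathcal S(z)[\ell,b]=\sum_{j:\,h_\ell(j)=b}s_\ell(j)z_j .$$

The *readings* of $j$ are the $r$ numbers $s_\ell(j)\,\mathcal S(z)[\ell,h_\ell(j)]$. The estimate $\hat z_j$ is their median, with the two middle readings averaged when $r$ is even. The *candidate set* $\mathcal C(z)$ consists of the $K$ coordinates with the largest $|\hat z_j|$. The vector $\Delta(z)$ keeps the $k\le K$ entries of $z$ of largest magnitude within $\mathcal C(z)$. Note that $\mathcal C(\lambda z)=\mathcal C(z)$ for $\lambda\ne0$.

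Logarithms are natural unless a base is shown, and $d\ge3$.

## III. Sketched Adam-Type Algorithms on a Separable Objective

Every worker has the same deterministic loss

$$f(x)=\sum_{j=1}^d\psi(x_j),\qquad \psi(a)=\begin{cases}a^2/2,&|a|\le1,\\ |a|-1/2,&|a|>1.\end{cases}\tag{1}$$

The initial point is the indicator vector $x_1=\mathbf 1_A$ of a set $A\subset[d]$. We call the coordinates outside $A$ *decoys*.

The gradient of $f$ is $1$-Lipschitz, $\|\nabla f\|_\infty\le1$, and $f^*=0$. Thus Assumptions 1–3 of [1] hold with $L=G=1$. Moreover,

$$\|\nabla f(x_1)\|^2=2L\big(f(x_1)-f^*\big)=|A|.$$

### A. Parameter Averaging and Gradient Averaging

A *sketched method* has a pool of $R$ independent sketches. At iteration $t$ it forms a vector $z_t$ and picks a sketch from the pool by an arbitrary rule. It computes $\mathcal C_t=\mathcal C(z_t)$ and changes $x_t$ only on $\mathcal C_t$.

We call the method *coordinatewise* if, on (1), for every $t$ there is $\lambda_t\neq0$ such that

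$$z_{t,j}=0\ \text{ for } j\notin A,\qquad z_{t,j}=\lambda_t\ \text{ for } j\in A\setminus(\mathcal C_1\cup\dots\cup\mathcal C_{t-1}).\tag{2}$$

Nothing is required of the remaining entries.

Both algorithms of [1] set $x_{t+1}=x_t-\alpha_t\Delta(z_t)$. Since the workers are identical, we drop their index. Parameter averaging (PA) and gradient averaging (GA) use

$$z_t^{\rm PA}=\frac{m_t}{\sqrt{\hat v_t}}+\frac{\alpha_{t-1}}{\alpha_t}e_{t-1},\qquad z_t^{\rm GA}=\frac{1}{\sqrt{\hat v_t}}\Big(m_t+\frac{\alpha_{t-1}}{\alpha_t}e_{t-1}\Big).$$

Here $m_t$ is the momentum, $e_t$ is the accumulated error, and $m_0=e_0=0$. The vector $\hat v_t\ge\epsilon$ is the running maximum of the second-moment estimate. In GA, that estimate receives only the gradient entries on recently updated coordinates.

Both algorithms are coordinatewise, for all $\alpha_t>0$, $\beta_1,\beta_2\in[0,1)$ and $\epsilon>0$. By induction, a decoy always has zero position, gradient, momentum and error. A coordinate of $A$ that has never been a candidate has always had gradient $1$. All such coordinates therefore have the same state and the same positive entry in $z_t$.

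The same argument covers Algorithm 3 of [2] and the plain method

$$z_t=\nabla f(x_t),\qquad x_{t+1}=x_t-\Delta(z_t)/L.\tag{3}$$

**Remark 1.** For GA, [1] rescales the counters on the server and states that this is equivalent to sketching $z_t^{\rm GA}$. We take the stated behavior as the definition. For $\epsilon=1$ we have $\hat v_t\equiv1$ on (1), so in that case our results also apply to the literal rescaling procedure.

### B. Traps

A set $J\subseteq A$ is a *trap* for the pool if $\mathcal C(z)\cap(A\setminus J)=\varnothing$ for every sketch in the pool and every $z$ satisfying

$$z_j=0\ \ (j\notin A),\qquad z_j=1\ \ (j\in A\setminus J).\tag{4}$$

The entries of $z$ on $J$ are arbitrary real numbers.

**Lemma 1.** *If $J$ is a trap, every coordinatewise method satisfies $\|\nabla f(x_t)\|^2\ge|A\setminus J|$ for all $t$.*

*Proof.* Suppose that no coordinate of $A\setminus J$ was a candidate before iteration $t$. By (2), $z_t/\lambda_t$ satisfies (4), so none is a candidate at iteration $t$. By induction, these coordinates stay equal to $1$. ∎

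## IV. Convergence Analysis

We use three standard tools [8], [15].

- **Chernoff bounds.** Let $X$ be a sum of independent $[0,1]$-valued variables with mean $m$. Then $\Pr(X\ge x)\le(em/x)^x$ for $x\ge m$, $\Pr(X\ge(1+a)m)\le e^{-a^2m/3}$ for $0<a\le1$, and $\Pr(X\le m/2)\le e^{-m/8}$.
- **McDiarmid's inequality.** Suppose a function of $N$ independent variables changes by at most $b$ when one variable changes. Then each one-sided deviation of size $x$ from its mean has probability at most $e^{-2x^2/(Nb^2)}$.
- **Le Cam's inequality.** The total variation distance between $\mathrm{Bin}(N,p)$ and $\mathrm{Poi}(Np)$ is at most $Np^2$.

### A. Reused Sketches

**Theorem 1.** *For every $\gamma\in(0,1/5]$ there is a constant $C$ with the following property. Let $D=d/K$ and $r\ge3$, and suppose that*

$$D\ge(r\log d)^C,\qquad rc\le\frac{d\log D}{C},\qquad 1\le R\le D^{\frac{r-2}{r+2}-\gamma}.$$

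*Then there is a nonempty set $A$, chosen independently of the hash functions, such that with probability at least $1-D^{-\gamma/4}$ the pool has a trap of size at most $D^{-\gamma/4}|A|$. On this event, every coordinatewise method started at $\mathbf 1_A$ satisfies*

$$\|\nabla f(x_t)\|^2\ge(1-D^{-\gamma/4})\,\|\nabla f(x_1)\|^2\qquad\text{for all }t\ge1.$$

To prove the theorem, we separate the counters from the identities of the coordinates that produce them. Let $N=|A|$. The *profile* of a row records how many elements of $A$ receive each pair of a bucket and a sign. The profiles determine $y=\mathcal S(\mathbf 1_A)$.

Given its profile, a row consists of $N$ *slots*, each with a bucket and a sign. The elements of $A$ are assigned to the slots by a uniformly random bijection. These bijections are independent across rows and sketches.

The first lemma handles sketches with few buckets.

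**Lemma 2.** *If $N=\lceil30r^2c\log d\rceil\le d/2$, then for one sketch*

$$\Pr\big(\mathcal C(\mathbf 1_A)\cap A\ne\varnothing\big)\le 6KN/d+d^{-4}.$$

*Proof.* Each of the $2rc\le d$ counts in the profiles has mean $N/(2c)\ge15r^2\log d$. With probability at least $1-d^{-4}$, all of them are at most $(1+1/r)N/(2c)$.

Condition on such profiles and fix $j\in A$. The joint law of its buckets and signs has density at most $(1+1/r)^r\le e$ with respect to the uniform law. Under the uniform law, with $y$ held fixed, $j$ would be exchangeable with the $d-N$ decoys. Hence fewer than $K$ decoys outrank $j$ with probability at most $eK/(d-N+1)\le6K/d$. A union bound over $j$ finishes the proof. ∎

For wider sketches, a counter is nearly a difference of two Poisson variables. A coordinate of $A$ has an advantage of $1$ over a decoy in each reading, and the next lemma bounds the effect of this advantage. Define

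$$u(q)=\sqrt{-\log\big(4q(1-q)\big)}\quad(0<q\le\tfrac12),\qquad u(q)=0\quad(q>\tfrac12).$$

**Lemma 3.** *Let $Y=X_+-X_-$, where $X_\pm$ are independent $\mathrm{Poi}(\mu/2)$ variables, and let $Q(\theta)=\Pr(Y\ge\theta)$. For every integer $\theta$,*

$$u(Q(\theta))-u(Q(\theta-1))\le12/\sqrt\mu.$$

*Proof.* Put $\nu=\mu/2$, $a=-\log Q(\theta)$ and $a'=-\log Q(\theta-1)$. The Poisson identity $\mathbb E[X_+g(X_+)]=\nu\,\mathbb E g(X_++1)$ gives

$$e^{a-a'}=\mathbb E[X_+\mid Y\ge\theta]/\nu.$$

For $\lambda\in(0,1)$, Jensen's inequality gives

$$\lambda\,\mathbb E[X_+\mid Y\ge\theta]\le a+\nu(e^\lambda-1)\le a+\frac{\nu\lambda}{1-\lambda}.$$

The choice $\lambda=\sqrt a/(\sqrt a+\sqrt\nu)$ bounds the conditional mean by $(\sqrt a+\sqrt\nu)^2$. Thus $a-a'\le2\sqrt{a/\nu}$, and

$$\sqrt a-\sqrt{a'}\le\frac{a-a'}{\sqrt a}\le\frac3{\sqrt\mu}.$$

It remains to show that $u$ is $4$-Lipschitz as a function of $w=\sqrt{-\log q}$. For $q<1/2$,

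$$\frac{du}{dw}=\frac wu\cdot\frac{1-2q}{1-q}.$$

If $q\ge1/16$, then $u\ge1-2q$ bounds the derivative by $2\sqrt{\log16}<4$. If $q<1/16$, then $u^2\ge w^2-\log4\ge w^2/2$ bounds it by $\sqrt2$. ∎

*Proof of Theorem 1.* By Lemma 1 it suffices to construct the trap. Put $\omega=D^{-2/(r+2)}$, so that $R\le D^{1-\gamma}\omega^2$. Several factors below are $O_\gamma((r\log d)^{10})$, with constants that do not depend on $C$. We choose $C$ so large that each of them is at most $D^{\gamma/16}$.

Suppose first that $c<D^{\gamma/4}\omega^{-2}$. Choose $N$ as in Lemma 2. Since $\omega^{-2}\le D^{4/5}$, we have $N\le d/2$. The empty set is then a trap, except with probability at most

$$R\,(6N/D+d^{-4})\le186\,r^2(\log d)\,D^{-3\gamma/4}+d^{-3}\le D^{-\gamma/4}.$$

From now on assume $c\ge D^{\gamma/4}\omega^{-2}$.

**Step 1: Choosing the support size and a threshold.** Let $A$ be any set of size

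$$N=\Big\lceil\Big(\frac{400}{\gamma}\Big)^2\frac{rc}{\log D}\Big\rceil,$$

and put $\mu=N/c$. For large $C$, the hypothesis on $rc$ gives $N\le d/2$. Also $1/\log d\le\mu\le O_\gamma(r)$. Define $u_*>0$ by

$$u_*^2=\frac{2(1-\gamma/8)\log D}{r+2}\ \ge\ \frac{\log D}{r}.$$

Let $\theta$ be the largest integer with $u(Q(\theta))\le u_*$, and put $q=Q(\theta)$ and $p=Q(\theta-1)$. Two applications of Lemma 3 give

$$u(p)\ge u_*-24/\sqrt\mu\ge(1-\gamma/16)\,u_*>0.$$

Hence $q\le p<1/2$ and $\theta\ge2$. We also have $4q\ge e^{-u(q)^2}\ge\omega$.

In $r$ trials with success probability $p$, each outcome with at least $r/2$ successes has probability at most $(p(1-p))^{r/2}$. Therefore

$$\Pr\big(\mathrm{Bin}(r,p)\ge r/2\big)\le e^{-ru(p)^2/2}\le D^{-1+\gamma/4}/\omega.\tag{5}$$

In the other direction, keep only the term with $\lfloor r/2\rfloor+1$ successes. Its binomial coefficient is at least $2^r/(2(r+1))$, so

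$$\Pr\big(\mathrm{Bin}(r,q)>r/2\big)\ge\frac{q\,e^{-ru(q)^2/2}}{2(r+1)}\ge\frac{e^{-(r+2)u_*^2/2}}{8(r+1)}=\frac{D^{-1+\gamma/8}}{8(r+1)}.\tag{6}$$

**Step 2: Regular profiles.** Put $\eta=q/(4r)$ and $B=\lceil6\mu+10\log d\rceil$. Then

$$\eta\ge\frac{\omega}{16r},\qquad \eta^2c\ge\frac{D^{\gamma/4}}{256r^2}.\tag{7}$$

The reading of a slot is its sign times the counter $y$ of its bucket. The slot has *type* $+$ if this reading is at least $\theta$, type $-$ if it is at most $-\theta$, and type $0$ otherwise. With probability at least $1-1/d$, every row of every sketch satisfies the following conditions.

- (i) Every bucket contains at most $B$ slots.
- (ii) At least $2c(q-\eta)$ buckets have $|y|\ge\theta$.
- (iii) Each of the types $+$ and $-$ has at most $N(p+2\eta)$ slots.

For (i), a bucket fails with probability at most $2^{-B}\le d^{-6}$.

For (ii) and (iii), Le Cam's inequality shows that a counter is within total variation distance $\mu/c$ of $Y$. Likewise, a reading of a fixed $j\in A$ is within distance $(\mu+1)/c$ of $1+Y$. Both distances are at most $\eta$ by (7). So the count in (ii) has mean at least $c(2q-\eta)$, and each count in (iii) has mean at most $N(p+\eta)$.

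Rehashing one coordinate changes the count in (ii) by at most $2$. For (iii), truncate the contribution of each bucket at $B$. This has no effect when (i) holds, and rehashing one coordinate changes the truncated count by at most $2B$. McDiarmid's inequality gives failure probabilities $e^{-\eta^2c/(2\mu)}$ and $e^{-\eta^2N/(2B^2)}$, and both are at most $d^{-6}$ by (7). Since $Rrc\le d^3$, a union bound proves the claim.

Condition on profiles that satisfy (i)–(iii).

**Step 3: The cascade dies out.** Let $M=\lfloor D^{-\gamma/4}\eta N/B\rfloor$. We construct $J\subseteq A$ with $|J|\le M$ and the following property.

> $(\ast)$ For every $j\in A\setminus J$, every sketch and every $\sigma\in\{+,-\}$, there are fewer than $r/2$ rows in which $j$ has type $\sigma$ or shares a bucket with an element of $J$.

Start by revealing the type of every element of $A$ in every row, but not its slot. No bucket is marked initially. Call a coordinate *active* if, for some sketch and some $\sigma\in\{+,-\}$, it has type $\sigma$ or lies in a marked bucket in at least $r/2$ rows.

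Repeat the following step at most $M$ times. Take the unprocessed active coordinate of smallest index and *process* it: in every row of every sketch, reveal its slot, mark that bucket, and reveal the owners of all slots in the bucket. If no unprocessed active coordinate remains at the end, the set $J$ of processed coordinates satisfies $(\ast)$.

To analyze this procedure, we generate the bijections as it runs. For each row, draw an independent uniformly random ordering of $A$. Cut it into three consecutive blocks whose lengths are the numbers of slots of types $+$, $-$ and $0$. The blocks specify the types of the coordinates. Requests for unrevealed information are answered as follows.

- When the owner of an unassigned slot is requested, give the slot to the first unassigned coordinate in the block of that type.
- When the slot of an unassigned coordinate is requested, give it a uniformly random unassigned slot of its type.

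Given everything revealed so far, the unassigned coordinates of each block remain in uniformly random relative order. Both operations therefore have the correct conditional law for a uniform bijection.

By (i), at most $MB$ slots are assigned in each row during the procedure. So the first operation only uses coordinates among the first $MB$ positions of a block. The second operation is applied only to coordinates that are already active.

It follows that every coordinate that becomes active belongs to a set $W$ defined by the orderings alone. Namely, $j\in W$ if, for some sketch and some $\sigma\in\{+,-\}$, in at least $r/2$ rows $j$ lies in block $\sigma$ or among the first $MB$ positions of another block.

For fixed $j$ and $\sigma$, these events are independent across rows. By (iii), each has probability at most

$$p+2\eta+2MB/N\le p+4\eta\le(1+1/r)\,p.$$

Multiplying the success probability by $1+1/r$ increases each binomial term by a factor of at most $e$. Hence (5) gives

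$$\mathbb E|W|\le2eRN\,D^{-1+\gamma/4}/\omega\le2eN\omega D^{-3\gamma/4}.$$

By Markov's inequality and (7),

$$\Pr(|W|\ge M+1)\le32e\,rB\,D^{-\gamma/2}.\tag{8}$$

If $|W|\le M$, all active coordinates are processed within $M$ steps, and we obtain $J$.

**Step 4: Permanent false positives.** The construction has not examined the hashes of the decoys. Condition on the hashes of $A$ and on $J$. Call a bucket *clean* if it contains no element of $J$. Since $|J|\le\eta N/B\le\eta c$, condition (ii) leaves at least $2c(q-2\eta)$ clean buckets with $|y|\ge\theta$ in each row.

Call a decoy *persistent* for a sketch if, in more than $r/2$ rows, it lands in such a bucket with its sign equal to the sign of $y$. Each row succeeds independently with probability at least $q-2\eta=q(1-\frac1{2r})$. By (6) and $(1-\frac1{2r})^r\ge\frac12$, a decoy is persistent with probability at least $D^{-1+\gamma/8}/(16(r+1))$.

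There are at least $d/2$ independent decoys, so the expected number of persistent ones is at least

$$\frac{KD^{\gamma/8}}{32(r+1)}\ge48K\log d.$$

By the Chernoff bound, every sketch has at least $K$ persistent decoys, except with probability $Rd^{-6}$.

**Step 5: $J$ is a trap.** Take any sketch in the pool and any $z$ satisfying (4). On clean buckets, $\mathcal S(z)$ agrees with $y$. A persistent decoy therefore has more than $r/2$ readings that are at least $\theta$, so its estimate is at least $\theta$.

Now let $j\in A\setminus J$. The counters $y$ are integers. By $(\ast)$, more than $r/2$ readings of $j$ are at most $\theta-1$, and more than $r/2$ are at least $-(\theta-1)$. Hence $|\hat z_j|\le\theta-1$. At least $K$ decoys outrank $j$, so $j\notin\mathcal C(z)$.

Finally, $|J|\le M\le D^{-\gamma/4}N$. The failure probabilities from Step 2, (8) and Step 4 sum to at most $D^{-\gamma/4}$. ∎

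**Remark 2.** The result does not depend on random tie-breaking. Steps 1–5 work for every tie-breaking rule. If ties follow a fixed order, Lemma 2 holds for a uniformly random set $A$ of size $N$, and averaging then gives a deterministic $A$. For the algorithms in Section III, the proof also applies to the strongly convex objective $\frac12\|x\|^2$, since (2) still holds.

### B. Lossless and Fresh Sketches

We now give the matching upper bounds. Part (a) is the usual collision count, included for completeness.

**Theorem 2.**

*(a) If $c\ge16d$ and $r\ge\log_2(d/\delta)$, then with probability at least $1-\delta$ we have $\hat z=z$ for all $z\in\mathbb R^d$ simultaneously.*

*(b) There is an absolute constant $C_0$ such that, if $r\ge C_0\log d$, $c\ge C_0r\log d$, $1\le k\le K\le d$ and $k\le d/(C_0r\log d)$, then every fixed $z$ satisfies*

$$\mathbb E\|z-\Delta(z)\|^2\le\Big(1-\frac{k}{12d}\Big)\|z\|^2.$$

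In part (b), the estimation error can far exceed every entry of $z$, so the usual accuracy guarantee is not enough. We use an exchange argument instead. Write $i\not\sim j$ if $i$ and $j$ share a bucket in no row.

**Lemma 4.** *If $i\ne j$ and $|z_j|\ge|z_i|$, then*

$$\Pr\big(i\in\mathcal C(z),\ i\not\sim j\big)\le2\Pr\big(j\in\mathcal C(z)\big).$$

*Proof.* Call the buckets, signs and priority of a coordinate its *column*. Negating a column means flipping all its signs. Consider an outcome with $i\in\mathcal C(z)$ and $i\not\sim j$. Let $\sigma$ be the sign of $\hat z_i$, taking $\sigma=1$ if $\hat z_i=0$.

Form a new outcome by exchanging the two columns up to sign. Give $j$ the old column of $i$ times a sign $\kappa_1$ with $\kappa_1z_j=\sigma|z_j|$. Give $i$ the old column of $j$ times a sign $\kappa_2$ with $\kappa_2z_iz_j\ge0$. Put

$$b=|z_j|-\sigma z_i\ \ge\ |z_j|-|z_i|\ \ge\ 0.$$

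Every reading along the old column of $i$ shifts by $\sigma b$, so the absolute estimate of that column increases by exactly $b$. The counters along the old column of $j$ change by $|z_j|-|z_i|\le b$ in absolute value. The two sets of buckets are disjoint, so no counter changes by more than $b$. Consequently, no other column's absolute estimate increases by more than $b$.

Priorities move with the columns. Thus no column overtakes the old column of $i$, and $j$ is a candidate in the new outcome. The sign $\kappa_2$ depends only on $z$. For each of the two values of $\kappa_1$, the exchange is a measure-preserving bijection, which gives the factor $2$. ∎

*Proof of Theorem 2.* (a) In each row, a coordinate shares its bucket with probability at most $1/16$. It does so in at least $r/2$ rows with probability at most $2^r16^{-r/2}=2^{-r}$. Otherwise its median is exact for every $z$. Take a union bound over the coordinates.

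(b) Normalize $\|z\|=1$. Since $\|z-\Delta\|^2=1-\|\Delta\|^2$, we must show that $\mathbb E\|\Delta\|^2\ge k/(12d)$. Put $\zeta=1/(24r\log d)$. For large $C_0$ we have $c\ge256/\zeta$.

Suppose first that some $z_j^2\ge\zeta$. By Chebyshev's inequality, a reading has error above $4/\sqrt c$ with probability at most $1/16$. As in (a), all estimates have error at most $4/\sqrt c$ with probability at least $1-d2^{-r}\ge1/2$. The first candidate then has true magnitude at least $\sqrt\zeta-8/\sqrt c\ge\sqrt\zeta/2$. Hence $\mathbb E\|\Delta\|^2\ge\zeta/8\ge k/(12d)$.

Now suppose that all $z_j^2<\zeta$. Define the mass of a set as the sum of $z_j^2$ over it. Let $E$ be the event that every bucket has mass at most $1/(4r)$. The mass of a bucket divided by $\zeta$ is a sum of independent $[0,1]$-valued variables with mean $m=1/(c\zeta)\le1$. It exceeds $1/(4r\zeta)=6\log d$ with probability at most $md^{-4}$. Therefore $\Pr(E)\ge1-r/(\zeta d^4)\ge5/6$.

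Let $H=\{j:z_j^2\ge1/(2d)\}$, which has mass at least $1/2$. Let $V$ be the expected mass of $\mathcal C\cap H$. By the definition of $H$,

$$2dV\ge\mathbb E|\mathcal C\cap H|.\tag{9}$$

Next apply Lemma 4 to each pair $j\in H$, $i\notin H$, multiply by $z_j^2$, and sum. On $E$, the buckets of any $i$ have total mass at most $1/4$. Hence

$$2dV\ge\mathbb E\sum_{i\in\mathcal C\setminus H}\ \sum_{j\in H,\ j\not\sim i}z_j^2\ \ge\ \frac14\,\mathbb E\big[\mathbf 1_E\,|\mathcal C\setminus H|\big].\tag{10}$$

Adding (9) to four times (10) gives $10dV\ge K\Pr(E)\ge5K/6$. The largest $k$ candidates carry at least a $k/K$ fraction of the mass of $\mathcal C$. Thus $\mathbb E\|\Delta\|^2\ge kV/K\ge k/(12d)$. ∎

In the two corollaries, $d\to\infty$ and $K\le d^{1-a}$ for a fixed $a>0$.

**Corollary 1 (size of a reused sketch).** *Let $3\le r\le d^{o(1)}$, and let the sketch be drawn once. If $rc=o(d\log d)$, there is a nonempty $A$ such that both variants of SketchedAMSGrad satisfy*

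$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\ge(1-o(1))\|\nabla f(x_1)\|^2$$

*on (1), uniformly in $T$, $n$ and the hyperparameters. Conversely, $O(d\log d)$ counters make the compressor equal to exact top-$k$ on all inputs with probability $1-1/d$.*

*Proof.* Apply Theorem 1 with $R=1$ and $\gamma=1/5$, and Theorem 2(a) with $\delta=1/d$. ∎

**Corollary 2 (number of sketches).** *Let $K=\Theta(k)$, $r=\lceil C_0\log d\rceil$ and $C_0r\log d\le c=o(d)$. Suppose the sketch is redrawn every $\tau$ iterations. For a suitable $A$, with probability $1-o(1)$ every coordinatewise method needs $\tau(d/k)^{1-o(1)}$ iterations to halve $\|\nabla f\|^2$ on (1). Method (3) halves it within $O(\tau d/k)$ iterations with probability at least $3/4$.*

*Proof.* For the lower bound, regard the first $R$ sketches as the pool. For each fixed $\gamma$, the hypotheses of Theorem 1 hold once $d$ is large. Let $\gamma$ tend to zero slowly enough.

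For the upper bound, smoothness gives $f(x_{t+1})\le f(x_t)-\|\Delta(z_t)\|^2/(2L)$ at every iteration. At the first iteration $t_i$ of period $i$, the new sketch is independent of $x_{t_i}$. Theorem 2(b) therefore gives

$$\frac1R\sum_{i=1}^R\mathbb E\|\nabla f(x_{t_i})\|^2\le\frac{24\,dL\,(f(x_1)-f^*)}{kR}.$$

For $R=\lceil96d/k\rceil$, the right side is at most $\|\nabla f(x_1)\|^2/8$. Markov's inequality completes the proof. ∎

### C. Discussion on the Compression Rate

In [1], the compression rate is $2d/(rc+K+k)$ for PA and $2d/(rc+K+2k)$ for GA. In the range of Corollary 1, a convergence guarantee with one sketch forces this rate to be $O(1/\log d)$. Sending uncompressed vectors is then cheaper. With periodic redrawing, Corollary 2 shows that no convergence bound can be independent of the period.

With a fresh sketch at every iteration, Theorem 2(b) supplies the expected contraction that the error recursions in [1] require. It uses $O(K+\log^3d)$ communicated numbers, which is below $k\log d$ when $K=\Theta(k)$ and $k\gg\log^2d$. The expectation cannot in general be replaced by high probability. By Lemma 2, if $Kcr^2\log d=o(d)$, there is a nonzero $z$ with $\Delta(z)=0$ with probability $1-o(1)$.

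Theorem 1 concerns the median top-$K$ rule with fully random hashes. It does not apply to rules that add fresh random coordinates, such as HEAVYMIX. Its constants are large and its example has no gradient noise, so it makes no prediction about the particular experiments in [1].

## V. Conclusion

We determined how far hash functions can be reused in sketched Adam-type algorithms. On a separable convex objective, one Count Sketch fails unless it has $\Omega(d\log d)$ counters, which is the order at which it can be made lossless. With smaller sketches of logarithmic depth, $(d/k)^{1-o(1)}$ independent draws are necessary and $O(d/k)$ suffice. Redrawing the hashes therefore has to be part of the algorithm's specification. Whether traps persist under independent noise in each coordinate remains open.
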